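# A note on unimodality of the likelihood in recursive graphical models with collapsed tables

Claude

*Autonomous unpublished manuscript*

SUMMARY

A recursive model is often fitted to a contingency table supplemented by marginal tables of partly classified cases. For monotone patterns of ignorable missingness that allow complete cases, we give a necessary and sufficient graphical condition for every local maximum of the likelihood to be global, whatever the counts and the numbers of categories. It can be checked in polynomial time. If it holds and all counts are positive, the likelihood equations have exactly one solution and the EM algorithm converges to it. If it fails, some positive tables with four categories per variable have more than one maximum likelihood estimate. The condition is strictly weaker than sequential removability of the missing variables. A second criterion settles the case where given variables may be missing in any combination.

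Some key words: Bayesian network; Collapsibility; EM algorithm; Incomplete data; Local maximum; Node removal.

## 1 INTRODUCTION

A table may be collapsed by choice, to make an analysis manageable, or by necessity, because some variables were not recorded. Kim and Kim (2006) studied the first situation for recursive models, following the work of Asmussen and Edwards (1983) on log-linear models. They showed that fitting commutes with summing over a node exactly when a local adjacency condition holds, and they treated sets of nodes by sequential removal. Xie and Geng (2009) compared this property with weaker kinds of collapsibility, and Deng et al. (2026) study it for causal effects.

The second situation arises with nonresponse, dropout and two-phase sampling (Chen and Fienberg 1974, Fuchs 1982). The full table and its collapsed companions must then be fitted together, usually by the EM algorithm (Dempster et al. 1977, Lauritzen 1995). In general the algorithm guarantees only that its limit points are stationary (Wu 1983). We ask which variables can be missing without creating false maxima.

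Two favourable cases are familiar. If the missing variables are sequentially removable and the pattern is monotone, the likelihood splits into complete-data likelihoods, as in Rubin (1974). If the model is saturated, the log-likelihood is concave; see Hoşten and Sullivant (2010) for two-way tables. On the other side, latent class likelihoods have many maxima (Fienberg et al. 2007). For related problems, sufficient conditions for unimodality were given by Drton (2009, Theorem 13), for chain graphs with complete data, and by Roos et al. (2005), for the conditional likelihood of a classifier. We know of no earlier necessary and sufficient condition for a recursive model with incomplete data.

We give such a condition for every recursive model and every monotone pattern. It covers more than the two familiar cases, and the reason is a hidden convexity. The geometric mean of two distributions has total mass at most one. Under our condition, the missing mass can be restored within the model so that every observed margin dominates the corresponding geometric mean.

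Section 2 fixes notation. Section 3 states the main result, Theorem 3.2, and illustrates it. Section 4 compares the new condition with removability and treats unrestricted missingness, and Section 5 says what remains open. The longer proofs are in the appendices.

## 2 GRAPHICAL TERMINOLOGY AND NOTATION

Let $\mathcal G$ be a directed acyclic graph (DAG) on a finite set $V$, numbered so that arrows run from lower to higher nodes. We write $pa(v)$ and $ch(v)$ for the parents and children of $v$, $fa(v)=pa(v)\cup\{v\}$ for its family, and $\mathcal G_U$ for the subgraph induced by $U$. An *immorality* consists of two non-adjacent nodes and a common child.

By Theorem 3.2 of Kim and Kim (2006), $v$ is *removable* if and only if any two nodes in the families of $v$ and its children are adjacent, unless both are parents of $v$. A set is *sequentially removable* if its nodes can be deleted in some order, each being removable at its turn.

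We call $u$ the *head* of a set $T$ if $u\in T\subseteq fa(u)$. The sets with a head are those recorded by the characteristic imset of Studený et al. (2010). A non-empty set without a head is *headless*. A union of headless sets is headless, and we let $core(v)$ be the union of the headless subsets of $pa(v)$. It is what remains of $pa(v)$ after heads have been deleted for as long as possible. We use two facts repeatedly.

- Every headless subset of $fa(v)$, such as a pair of non-adjacent parents, lies in $core(v)$.
- If $u\in pa(v)\setminus core(v)$, then $u$ is the head of $core(v)\cup\{u\}$, so $core(v)\subseteq core(u)$.

Each variable $X_v$ has a finite number of categories, which may be one. The recursive model $\mathcal M$ consists of the distributions
$$P(x)=\prod_{v\in V}\theta_v(x_v\mid x_{pa(v)}),$$
where $\theta$ ranges over the compact set $\Theta$ of all conditional probability tables. We write $P_A$ for a margin and $D(a\|b)=\sum a\log(a/b)$.

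A *design* is a collection $\mathcal A$ of subsets of $V$ with $V\in\mathcal A$. It is *monotone* if it has the form $V=A_0\supset A_1\supset\cdots\supset A_k$. For each $A\in\mathcal A$, a separate table $n_A$ counts the cases in which exactly $X_A$ was observed. Missingness is assumed ignorable, so the log-likelihood is
$$\ell(P)=\sum_{A\in\mathcal A}\sum_{x_A}n_A(x_A)\log P_A(x_A).$$
Counts may be non-negative reals, but all our counterexamples can be given integer counts. The tables are *positive* if every count is. Local maxima are taken over $\{P\in\mathcal M:\ell(P)>-\infty\}$. A solution of the likelihood equations is a stationary point of $\ell$ in the interior of $\Theta$. We abbreviate maximum likelihood estimate to MLE.

## 3 COLLAPSED TABLES IN A MONOTONE DESIGN

Fix $A\subseteq V$, and define the *scope* of a node by
$$sc_A(v)=core(v)\cup(fa(v)\cap A).$$
For $h\notin A$ and $w\in A$, write $h\rightsquigarrow_A w$ if some directed path from $h$ to $w$ meets $A$ only at $w$.

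**Definition 3.1.** *We say that $\mathcal G$ is* u-collapsible *onto $A$ ("u" for unimodal) if*

*(a) $h\rightsquigarrow_A w$ implies $sc_A(h)\subseteq fa(w)$, and*

*(b) $h\rightsquigarrow_A y$, $h\rightsquigarrow_A w$ and $y<w$ imply $sc_A(y)\subseteq fa(w)$.*

A scope contained in $fa(w)$ is contained in $sc_A(w)$. So the definition says that, for each $h\notin A$, the scopes of the nodes in the *frontier* $\{w:h\rightsquigarrow_Aw\}$ are totally ordered by inclusion and all contain $sc_A(h)$. In particular, it does not depend on the numbering, and it can be checked in time polynomial in $|V|$.

**Theorem 3.2.** *For a DAG $\mathcal G$ and a monotone design $\mathcal A$, the following are equivalent. Statements (ii)–(iv) are required for all numbers of categories.*

*(i) $\mathcal G$ is u-collapsible onto every $A\in\mathcal A$.*

*(ii) For all $P,P'\in\mathcal M$, some $P''\in\mathcal M$ satisfies $P''_A\ge\sqrt{P_AP'_A}$ for every $A\in\mathcal A$.*

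*(iii) For all tables, every local maximum of $\ell$ is global.*

*(iv) For all positive tables, the likelihood equations have exactly one solution, and the EM algorithm converges to it from every positive starting point.*

*(v) When each variable has four categories, all positive tables have a unique MLE.*

Proof: See Appendix B.

Statement (iii) allows empty cells, and even $n_V=0$. If (i) fails, we construct a non-empty open set of positive tables with a non-global local maximum. In that construction the variables in an offending subgraph have two or four categories, and the others have one.

**Example 3.3.** Let $\mathcal G$ be $1\to3\leftarrow2$ and $A=\{3\}$. Neither 1 nor 2 is removable, and the supplementary likelihood involves the sum $\sum_{x_1,x_2}\theta_1\theta_2\theta_3$. But both nodes have empty scope, so the likelihood is unimodal. The same holds if any DAG is extended by a common child of all its nodes, and only that child is recorded in the supplementary table.

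Another u-collapsible case is the graph with arrows $1\to2\to3\to4$ and $1\to4$, with $A=\{3,4\}$. Nodes 1 and 2 are not removable, but their scopes are empty and $sc_A(3)=\{3\}\subseteq fa(4)$. □

**Example 3.4.** Add the arrow $3\to4$ to $1\to3\leftarrow2$, and let $A=\{4\}$. Then (a) fails, because $core(3)=\{1,2\}$. Take binary variables, the complete cases $(0,0,0,1)$ and $(1,1,1,1)$, and two cases in which only $X_4=0$ is seen. With $e_j=P(X_3=j,X_4=1)$, the likelihood is
$$e_0e_1(1-e_0-e_1)^2\prod_{j=0,1}P(X_1=X_2=j\mid X_3=j).$$
If $P(X_3=1)=1/2$, this is at most $\frac1{64}\cdot\frac14=\frac1{256}$. It equals $\frac1{192}$ when $X_1,X_2$ are fair bits, $X_3=X_1X_2$ and $e_0=e_1=1/4$. By symmetry, there is a maximum on each side of $P(X_3=1)=1/2$.

Adding the arrow $1\to2$ gives a u-collapsible graph with the same moral graph. So the moral graph does not determine unimodality. □

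## 4 REMOVABILITY AND UNRESTRICTED MISSINGNESS

The new condition lies strictly between two known kinds of collapsibility.

**Theorem 4.1.** *Each of the following statements implies the next, and neither implication can be reversed.*

*(1) $V\setminus A$ is sequentially removable.*

*(2) $\mathcal G$ is u-collapsible onto $A$.*

*(3) For all numbers of categories and all $P\in\mathcal M$, the margin $P_A$ factorizes according to $\mathcal G_A$.*

Proof: A removable node can be made terminal by reversing the arrows to its children in order, each arrow being covered at its turn (see Appendix A). Under (1), therefore, some Markov equivalent DAG has no arrow from $V\setminus A$ into $A$. All its frontiers are empty, and Lemma A.1 gives (2).

Assume (2), let $P\in\mathcal M$ be positive, and put $n_V\equiv1$ and $n_A=NP_A$. The MLE $\widehat P$ is unique, so it is invariant under permutations of the categories of any variable outside $A$. These variables are thus uniform and independent of the rest, and $\widehat P_A$ factorizes according to $\mathcal G_A$. From $\ell(\widehat P)\ge\ell(P)$ we get $ND(P_A\|\widehat P_A)\le-\sum_x\log P(x)$. Let $N\to\infty$. Since recursive models are closed and their positive members are dense, (3) follows.

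Examples 3.3 and 3.4 refute the converses. □

Now suppose that the variables in a set $M$ may be missing in any combination.

**Theorem 4.2.** *For the design $\mathcal A=\{A:V\setminus M\subseteq A\subseteq V\}$, each of statements (ii)–(v) of Theorem 3.2 holds if and only if*

*(c) for each $h\in M$, the families of $h$ and its children are totally ordered by inclusion, and*

*(d) no immorality has both parents in $M$.*

Proof: See Appendix B.

For instance, if any variable may be missing, the likelihood is always unimodal exactly when $\mathcal G$ is a disjoint union of complete graphs. If only a class label $h$ may be missing, as in semi-supervised classification, the criterion is (c).

## 5 CONCLUDING REMARKS

Removability says when a collapsed table can stand in for the full one. We have determined when it can be fitted alongside the full one without creating false maxima. For a monotone design, it suffices to examine the collapsed tables one at a time.

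This is not so for other designs. The graph $1\to3\leftarrow2$ is u-collapsible onto $\{1,3\}$ and onto $\{2,3\}$, yet the proof of Theorem 4.2 shows that these two tables together can produce several maxima. We have no graphical criterion for designs outside Theorems 3.2 and 4.2, although (i) is always necessary and (ii) is always sufficient for unimodality. Our criteria also refer to all numbers of categories at once. We have not determined whether more graphs are unimodal when every variable is binary.

## APPENDIX A: A normal form under Markov equivalence

Two DAGs are Markov equivalent if and only if they have the same adjacencies and immoralities (Verma and Pearl 1990). An arrow $u\to v$ is *covered* if $pa(v)=fa(u)$. Reversing it gives an equivalent DAG, and any two equivalent DAGs are joined by such reversals (Chickering 1995).

We also use the lemma of Dirac (1961): a chordal graph that is not complete has two non-adjacent simplicial nodes. Hence a chordal graph has a simplicial node outside any complete proper subset.

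**Lemma A.1.** *Markov equivalent DAGs have the same headless sets and cores, and are u-collapsible onto the same sets.*

Proof: Reverse a covered arrow $u\to v$. In both graphs, the sets with head $u$ or $v$ are the subsets of the original $fa(v)$ that meet $\{u,v\}$. So headless sets and cores are unchanged. The scopes and frontiers of the other nodes are unchanged too. Put $Z=core(u)\cup(pa(u)\cap A)$, computed in the original graph.

If $u,v\notin A$, both have scope $Z$. The frontier of the earlier node is the same in both graphs and contains that of the later one.

If $u,v\in A$, a frontier contains both or neither. Their scopes $Z\cup\{u\}$ and $Z\cup\{u,v\}$ become $Z\cup\{u,v\}$ and $Z\cup\{v\}$. If the original graph satisfies the definition, every other scope compared with these lies in $Z$ or contains $Z\cup\{u,v\}$. So the ordering persists.

Otherwise, by symmetry, let $u\notin A$ and $v\in A$. The scope of $v$ stays $Z\cup\{v\}$. Node $u$ passes from scope $Z$ and frontier $F\cup\{v\}$ to scope $Z\cup\{v\}$ and frontier $F$. No node of $F$ lies in $Z\cup\{v\}$. In both graphs, therefore, the requirement at $u$ is that the scopes in $F$ be totally ordered and contain $Z\cup\{v\}$. □

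For a monotone design, call $\lambda(v)=\max\{i:v\in A_i\}$ the *rank* of $v$, and abbreviate the subscript $A_i$ to $i$.

**Lemma A.2.** *Under (i) of Theorem 3.2, there is a Markov equivalent DAG in which, for every $v$, all parents of lower rank than $v$ lie in $core(v)$.*

Proof: Link each $v$ to the head of $pa(v)$, if there is one. This divides $V$ into trees. Let $\tau$ be one of them, with first node $t$, and put $C=pa(t)=core(t)$. Following heads back to $t$ shows that $pa(v)\subseteq\tau\cup C$ and $core(v)\subseteq C$ for every $v\in\tau$. We claim that
$$a\in C,\quad b\in\tau,\quad a\rightsquigarrow_i b\quad\Longrightarrow\quad C\subseteq pa(b).\tag{A.1}$$
Let $y$ be the first node of $A_i$ on the tree path from $t$ to $b$. Then $a\rightsquigarrow_iy$. Also $C\subseteq sc_i(y)$, by (a) or because $y=t$. Now either $y=b$ or (b) applies.

Let $F$ be the undirected version of $\mathcal G_{\tau\cup C}$ with $C$ made complete. The earlier neighbours of each node form a complete set, so $F$ is chordal. Put $W_i=C\cup(\tau\cap A_i)$ and $W_{k+1}=C$. We show that every connected set of nodes outside $W_i$ has a complete neighbourhood in $W_i$.

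If not, a chordless path with inner nodes outside $W_i$ joins non-adjacent nodes $a<b$ of $W_i$. Then $b\in\tau\cap A_i$. Two arrows of the path cannot point to the same node, since their tails would be adjacent in $F$. So the path is directed from $a$ to $b$, or from an inner node towards both ends. If $a\in A_i$, then (a) or (b) makes $a$ a parent of $b$. If $a\notin A_i$, then $a\in C$, the path is directed from $a$, and (A.1) has the same effect. This is a contradiction.

Apply Dirac's lemma repeatedly to a component outside $W_i$ together with its neighbourhood. This deletes simplicial nodes so as to leave $W_1$, then $W_2$, and finally $C$. Direct each edge within $\tau$ towards the node deleted earlier, keep the arrows from $C$, and do the same in every tree.

The result is acyclic, because arrows between trees respect the order of their first nodes. In both graphs, the immoralities at $v\in\tau$ come exactly from the non-adjacent pairs in $pa(v)\cap C$, so the graphs are equivalent. Finally, a parent of $v$ of lower rank now lies in $C$, and then (A.1) gives $C\subseteq core(v)$. □

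## APPENDIX B: Proofs of Theorems 3.2 and 4.2

The first two lemmas hold for any design.

**Lemma B.1.** *Statement (ii) implies (iii) and (iv), and (iv) implies (v).*

Proof: Let $\ell(P)$ be finite and $P'$ positive. Iterating (ii) gives, for $t=2^{-j}$, distributions $P^{(t)}\in\mathcal M$ with $P^{(t)}_A\ge P_A^{1-t}(P'_A)^t$ for all $A\in\mathcal A$. Hence
$$\ell(P^{(t)})\ge(1-t)\ell(P)+t\,\ell(P').$$
Since $V\in\mathcal A$ and distributions sum to one, $P^{(t)}\to P$ as $t\to0$. So a local maximum $P$ satisfies $\ell(P)\ge\ell(P')$. Positive distributions are dense, and (iii) follows.

If $P$ is positive, then $P^{(t)}-P=O(t)$, and likewise for the parameters. If $P$ is also stationary, then $\ell(P^{(t)})-\ell(P)=O(t^2)$, so $P$ is a global maximum.

For positive tables, an MLE exists and is positive. If $P\ne P'$ were two MLEs, then $\sum\sqrt{PP'}<1$. So $P''$ in (ii) would exceed $\sqrt{PP'}$ in some cell and have a larger likelihood. Thus the likelihood equations have exactly one solution. The EM iterates stay in a compact set of positive distributions, because expected counts are at least $n_V$. Their limit points are stationary (Wu 1983), which proves (iv). Since every MLE solves the equations, (iv) implies (v). □

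**Lemma B.2.** *Suppose that an induced subgraph $\mathcal G_U$, with two or four categories per variable, carries rational tables on the sets $A\cap U$, $A\in\mathcal A$, that are invariant under a relabelling $\sigma$ of the categories. Suppose also that a continuous function $g$ of the parameters satisfies $g\circ\sigma=-g$ and $\max_{g=0}\ell<\max\ell$. Then (iii) and (v) fail for $\mathcal G$.*

Proof: Choose an interior $\theta$ with $\ell(\theta)=\ell(\sigma\theta)>\max_{g=0}\ell$. Adding counts can only lower $\ell$. So both $\ell(\theta)$ and $\ell(\sigma\theta)$ still exceed $\max_{g=0}\ell$ after amounts in a small interval $(0,\epsilon)$ are added to all cells. The maxima $m_+$ and $m_-$ of $\ell$ on $\{g\ge0\}$ and $\{g\le0\}$ are then attained at distinct positive distributions, which are local maxima.

The maximum of $\ell$ is convex in the counts, hence differentiable at some of these tables. There the MLE is unique, since its logarithm is the gradient with respect to $n_V$. So $m_+\ne m_-$ on a non-empty open set of tables. Giving one category to each variable outside $U$ refutes (iii).

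Adding instead the same rational amount to every cell preserves the symmetry and gives two MLEs. Enlarge each variable in $V$ to four categories by an extra coordinate, and divide each count equally among the values of the extra coordinates. A unique MLE would be invariant under permutations of each extra coordinate, so these would be uniform and independent of the rest. Among such distributions the problem is the one on $\mathcal G_U$, which has two maximizers. So (v) fails. □

**Proof of Theorem 3.2: (i) implies (ii)**

By compactness we may take $P$ and $P'$ positive, with parameters $\theta$ and $\theta'$. By Lemmas A.1 and A.2, we may assume that parents of lower rank lie in the core. Thus $sc_i(v)=fa(v)$ for $v\in A_i$. Call a node *active* if it has a parent of lower rank, and *passive* otherwise.

We arrange the nodes in a forest and construct $P''$ from its leaves upwards.

*Step 1: paths.* Write $h\rightsquigarrow w$ for $h\rightsquigarrow_{\lambda(h)+1}w$. Condition (b) gives
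$$h\rightsquigarrow y,\quad h\rightsquigarrow w,\quad y<w\quad\Longrightarrow\quad fa(y)\subseteq pa(w).\tag{B.1}$$
We claim also that, for any $i$,
$$h\rightsquigarrow_iw\quad\Longrightarrow\quad h\rightsquigarrow w,\ \text{ and }fa(h)\subseteq pa(w)\text{ if }h\text{ is active}.\tag{B.2}$$

If $h$ is active, it has a parent $z\in core(h)$ of lower rank. By (a), $z\in pa(w)$. So $z\rightsquigarrow h$ and $z\rightsquigarrow w$, and (B.1) proves both assertions.

If $h$ is passive, let $y$ be the first active node on the path; it exists because $w$ is active. Let $z$ be its predecessor. Ranks do not increase from $h$ to $z$. Moreover $z\in core(y)$, for otherwise $\lambda(z)\ge\lambda(y)$ and $core(y)\subseteq pa(z)$, which would make $z$ active. So $z\in pa(w)$, by (a) or because $y=w$. Hence $h\rightsquigarrow w$.

*Step 2: blocks.* Link a passive node $v$ to the head of $pa(v)$ if that head exists, is passive and has the same rank. Each resulting tree $K$ is a *passive block*. Its *anchor* is its first node $t$, and we put $\Sigma(K)=pa(t)$. All parents of nodes of $K$ lie in $K\cup\Sigma(K)$. Each active node $y$ forms a block by itself, whose anchor is a parent of lowest rank, and we put $\Sigma(y)=fa(y)$.

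A block *feeds* an active node $w$ if its first node precedes $w$ and its anchor $a$ satisfies $a\rightsquigarrow w$. If $h\rightsquigarrow w$, then the block of $h$ feeds $w$. We claim that
$$K\text{ feeds }w\quad\Longrightarrow\quad\Sigma(K)\subseteq pa(w).\tag{B.3}$$
For an active block this is (B.1). For a passive block with anchor $t$ of rank $i$, condition (a) gives $sc_{i+1}(t)\subseteq pa(w)$. Suppose that $t$ has a further parent $z$. Then $\lambda(z)=i$, and $pa(t)$ has a head $u$. If $\lambda(u)>i$, then $z\rightsquigarrow u$ and $z\rightsquigarrow w$, so (B.1) applies. If $\lambda(u)=i$, then $u$ is active and $u\rightsquigarrow w$, so (B.2) applies. Either way $z\in fa(u)\subseteq pa(w)$.

If a block with anchor $a$ feeds both $y$ and $w$, where $y<w$, then $y$ feeds $w$. Indeed, $fa(y)\subseteq pa(w)$ by (B.1), and the anchor of $y$ has rank at most $\lambda(a)<\lambda(w)$.

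Form a forest by placing each block directly below the first node it feeds, if any. By the last paragraph, a block lies below every node it feeds. The *pool* of a block is its union with all blocks below it. By (B.2) and (B.3):

- if $h\rightsquigarrow_iw$, then $h$ is in the pool of $w$;
- if $K$ is below $w$, then $\Sigma(K)\subseteq pa(w)$.

*Step 3: kernels.* Let $Q$ be a union of disjoint pools. A *kernel* on $Q$ is a product $q$ of positive conditional probability tables, one for each node of $Q$. Let $q_i$ be its sum over $x_{Q\setminus A_i}$.

To compute $q_i$, first sum out, from last to first, the nodes $h\in Q\setminus A_i$ for which no $w\in Q$ has $h\rightsquigarrow_iw$. Each contributes the factor one. For every remaining node, all parents outside $A_i$ lie in the same pool. So $q_i$ depends only on $x_{A_i}$, and it is the product of the corresponding functions for the separate pools.

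Let $q$ and $q'$ be the kernels given by $\theta$ and $\theta'$. We prove by induction up the forest that the pool of each block $K$ has a kernel $q''$ such that, for every $i$,
$$q''_i=\phi_i\sqrt{q_iq'_i},\qquad\text{where }\phi_i\ge1\text{ depends only on }x_{\Sigma(K)\cap A_i}.\tag{B.4}$$
Multiplying over the maximal pools then gives (ii).

A passive block $K$ is its own pool. Put $q''=\sqrt{qq'}/c$, where $c=\sum_{x_K}\sqrt{qq'}\le1$. To see that this is a kernel, start with the factors $\sqrt{\theta_v\theta'_v}$ and take the nodes from last to first. Divide each factor by its sum over $x_v$ and, except at the anchor, multiply the factor of the head of $pa(v)$ by that sum. Roos et al. (2005) use a similar normalization. Now (B.4) holds with $\phi_i=1/c$ if $K\subseteq A_i$, and with $\phi_i=1$ otherwise.

*Step 4: restoring the mass at an active node.* Let $w$ be active, with rank $j$ and pool $Q$. It has no child in $Q$. Let $r$ and $r'$ be the given kernels on $Q\setminus\{w\}$. By induction and (B.3), there is a kernel $r''$ with $r''_i=\psi_i\sqrt{r_ir'_i}$, where $\psi_i\ge1$ depends only on $x_{pa(w)\cap A_i}$. We take $q''=r''\theta''_w$. For $i>j$, (B.4) holds whatever $\theta''_w$ is.

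For $i\le j$ and a function $f$ of $x_{fa(w)}$, put
$$E_if=\frac1{r_i}\sum_{x_{Q\setminus A_i}}rf,$$
and define $E'_i$ and $E''_i$ in the same way from $r'$ and $r''$. The summed variables occur only in the factors of active nodes and of passive blocks outside $A_i$. All other factors cancel. The factors that remain involve, apart from the summed variables, only sets $\Sigma(K)\subseteq pa(w)$. Hence $E_if$, $E'_if$ and $E''_if$ depend only on $x_{fa(w)\cap A_i}$. So does
$$\rho_i=\sqrt{(E_i\theta_w)(E'_i\theta'_w)}\big/\psi_i.$$
Since $r''_i\rho_i=\sqrt{q_iq'_i}$, the Cauchy–Schwarz inequality gives
$$\sum_{x_w}\rho_i\le1\quad(i\le j),\qquad E''_{i+1}\rho_i\le\rho_{i+1}\quad(i<j).\tag{B.5}$$

We construct functions $0<\gamma_0\le\cdots\le\gamma_j$ of $x_{fa(w)}$ with $\sum_{x_w}\gamma_i\le1$ and $E''_i\gamma_i=\rho_i$. Start with $\gamma_0=\rho_0$. Given $\gamma_i$, define the unused mass and the deficit by
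$$\delta=1-\sum_{x_w}\gamma_i,\qquad d=\rho_{i+1}-E''_{i+1}\gamma_i.$$
As $E''_{i+1}E''_i=E''_{i+1}$, (B.5) gives $d\ge0$ and $\sum_{x_w}d\le E''_{i+1}\delta$. Therefore
$$\gamma_{i+1}=\gamma_i+\frac{\delta\,d}{E''_{i+1}\delta},$$
with $0/0=0$, has the required properties. Finally, choose any conditional probability table $\theta''_w\ge\gamma_j$. Then (B.4) holds with $\phi_i=(E''_i\theta''_w)/\rho_i\ge1$. □

**Proof of Theorem 3.2: necessity of (i)**

Suppose that $\mathcal G$ is not u-collapsible onto some $A\in\mathcal A$. We produce the situation of Lemma B.2 using only $n_V$ and $n_A$. With Lemma B.1, this completes the proof.

Call the nodes outside $A$ *hidden*. A *fork* is a chain $y\leftarrow\cdots\leftarrow t\to\cdots\to w$ of distinct nodes whose inner nodes are hidden. The nodes $y,w$ in (b) are always joined by a fork.

*Step 1: the scope in (a) or (b) contains some $z\in A\setminus fa(w)$.* For (a), take a directed path from $z$ to $w$ with hidden inner nodes. For (b), take a fork from $y$ to $w$, and choose $z=y$ if $y\notin pa(w)$. Let $l$ be the first inner node that is a parent of $w$, and shorten the chain by using $l\to w$. Let $U$ consist of this chain and $z$, with binary variables. In $\mathcal G_U$ the node $w$ is terminal. Its parents are $l$ and, if $z$ is off the chain, $y$.

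Let $w$ and the inner nodes all equal one fair bit $\xi$. If $z$ is on the chain, let $X_z=\xi$. Otherwise let $X_z$ be an independent fair bit and $X_y=X_z+\xi \pmod 2$. This distribution is in the model. Take its margin as $n_A$, and take $n_V=0$, so that the maximizers are the distributions with this margin.

Let $g$ be the difference between the values of $\theta_w(1\mid\cdot)$ at $x_l=1$ and $x_l=0$, with $x_y=0$ if $y$ is a parent. If $g=0$, then $X_w$ is independent of $X_z$, given $X_y=0$ where applicable. At a maximizer they are equal fair bits. So Lemma B.2 applies, with $\sigma$ exchanging the categories of $l$.

From now on we assume that Step 1 does not apply. The idea is to let $w$ turn the likelihood into a conditional likelihood given its parents, as in Example 3.4.

*Step 2: choice of a subgraph.* We choose a headless set $\Pi\not\subseteq pa(w)$, a set $B\supseteq\Pi$ and a directed path $L$.

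Case I. Condition (a) fails for $h\rightsquigarrow_Aw$. Put $B=\Pi=core(h)$. Let $L$ be a hidden path from $h$ towards $w$, ending at its first node that is a parent of $w$.

Otherwise (a) holds throughout, and (b) fails for some $y\in pa(w)$. Put $\Pi=core(y)$.

Case II. Some fork from $y$ to $w$ has no child of $y$ in its set $T$ of inner nodes. Put $B=\Pi\cup T$ and $L=\{y\}$.

Case III. There is no such fork. Then no hidden node of $\Pi$ is a parent of $w$. Take any fork, let $u$ be the first child of $y$ on its branch towards $w$, and let $z$ be the predecessor of $u$. We have $z\notin pa(w)$, since otherwise the fork could be shortened to one as in Case II. By (a), $z\notin core(u)$, so $z$ is adjacent to $y$ and hence is a parent of $y$. Also $z\in\Pi$, since otherwise $\Pi\subseteq core(z)\subseteq pa(w)$ by (a). Put $B=\Pi\cup\{y\}$, and let $L$ be the part of the fork from $u$ to the first parent of $w$.

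We work on $U=B\cup L\cup\{w\}$. Let $l$ be the last node of $L$, and put $R=B\cap pa(w)$ and $O=(B\cup L)\cap A$. In every case:

- no arrow runs from $L$ into $B$;
- $w$ is terminal, with parents $R\cup\{l\}$;
- $O\subseteq R\cup\{l\}$, because Step 1 does not apply.

In Case III we have $O=R$. In Cases I and II, let $z$ be any node of $\Pi\setminus R$.

*Step 3: the tables.* Every node of $\Pi\cup L$ carries a sign $\pm1$, as does $y$ in Case III. In Case II every node of $T$ carries a key in $\{0,1\}$, so nodes of $\Pi\cap T$ have four categories. The variable $X_w$ takes the values 0 and 1. Let $\chi$ be the product of the signs on $\Pi$.

Let $\mu$ be the distribution of $X_B$ under which the signs on $\Pi$ are independent and fair, all keys are 1 and, in Case III, $X_y$ is the product of the signs on $\Pi\setminus\{z\}$. Put $\nu=(1+\chi/2)\mu$.

Reversing the sign at $z$ preserves $\mu$ and $x_R$ but reverses $\chi$. Hence $\mu$ and $\nu$ have the same margin $\omega$ on $R$. Let $s$ range over the support of $\omega$, and let the subscript $s$ denote conditioning on $X_R=s$. Then
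$$\nu_s=(1+\chi/2)\mu_s,\qquad D(\nu_s\|\mu_s)=c:=\tfrac34\log\tfrac32+\tfrac14\log\tfrac12>0.$$

For small $\delta>0$, define a distribution $P^\delta$ on $B\cup L$ as follows. Its margin on $B$ is $\mu$, except that in Case II the keys are copies of one independent fair bit. The first node of $L$ can compute $\chi$ from its parents, and it takes the sign $-1$ with probability $\delta(1+\chi/2)$. In Case II the roles of its two signs are exchanged when the key is 0. The other nodes of $L$ copy this sign.

This distribution factorizes according to $\mathcal G_{B\cup L}$. Its margin $m$ on $O$ is uniform in Cases I and II and equals $\omega$ in Case III. In particular, $m$ does not depend on $\delta$.

For each $j=\pm1$, give the complete cell $(x_B,\ x_L\equiv j,\ x_w=1)$ the count $\nu(x_B)$. Let $n_O$ be the margin of this table on $O$. For a large integer $N$, give the supplementary cell $(x_O,\ x_w=0)$ the count $Nm(x_O)-n_O(x_O)\ge0$. All other counts are zero. The tables are invariant under the map $\sigma$ that reverses all signs on $L$.

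Put $p_{sj}(x_B)=P(x_B,\ X_L\equiv j\mid X_R=s,\ X_l=j)$, which has total mass at most one. Then
$$-\ell=\text{constant}+J+N\,D(\hat e\|e),\qquad J=\sum_{s,j}\omega(s)D(\nu_s\|p_{sj}).\tag{B.6}$$
Here $e$ lists the probabilities of the events $\{X_R=x_R,\ X_l=j,\ X_w=1\}$ and $\{X_O=x_O,\ X_w=0\}$, which partition the sample space, and $\hat e$ lists their counts divided by $N$.

Under $P^\delta$ we have $p_{s,-1}=\nu_s$, and $p_{s,+1}\to\mu_s$ as $\delta\to0$. For fixed $\delta$ and large $N$, we obtain $e=\hat e$ by putting $\theta_w(1\mid s,j)=\omega(s)/\{NP^\delta(s,j)\}$ and $\theta_w(1\mid\cdot)=0$ elsewhere. So, for any $\epsilon>0$ and all large $N$, every maximizer of $\ell$ satisfies
$$J+ND(\hat e\|e)\le c+\epsilon.\tag{B.7}$$
The events above determine $X_O$. By Pinsker's inequality, therefore, $P_O\to m$ uniformly over the maximizers as $N\to\infty$.

*Step 4: the barrier.* Fix $s_0$ in the support of $\omega$, and put
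$$g=P(X_R=s_0,X_l=1)-P(X_R=s_0,X_l=-1).$$
Suppose that a maximizer $P$ has $g=0$. Let $\pi=P_B$, which factorizes according to $\mathcal G_B$, and let $t_{sj}=P(X_l=j\mid X_R=s)$. Since $\pi_s\ge\sum_jt_{sj}p_{sj}$, convexity gives $D(\nu_s\|\pi_s)\le\sum_jt_{sj}D(\nu_s\|p_{sj})$. As $t_{s_0j}=1/2$, it follows that
$$J\ge\sum_s\omega(s)D(\nu_s\|\pi_s)+\omega(s_0)D(\nu_{s_0}\|\pi_{s_0}).\tag{B.8}$$

Put $B'=\Pi$ in Cases I and III. In Case II, let $B'$ consist of $\Pi\cup R$ and their ancestors in $\mathcal G_B$. No node of $B'$ has all of $\Pi$ in its family. For nodes of $\Pi$, this holds because $\Pi$ is headless. Any other such node would come after $\Pi$, so it would have a hidden directed path to $R$, and (a) would give $\Pi\subseteq pa(w)$.

Since $B'$ is ancestral in $\mathcal G_B$, $\log\pi_{B'}$ is thus a sum of terms that each omit a sign of $\Pi$. Hence $E_\mu[\chi\log\pi_{B'}]=0$. Put
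$$f=-\log(\pi/\pi_{B'})\ge0,\qquad\Delta=D(\mu_{B'}\|\pi_{B'})-D(\omega\|\pi_R).$$
The distribution $\mu$ is uniform on its support, where $x_B$ is determined by the signs on $\Pi$. The chain rule therefore gives
$$\sum_s\omega(s)D(\nu_s\|\pi_s)=c+\Delta+E_\nu f,\qquad\sum_s\omega(s)D(\mu_s\|\pi_s)=\Delta+E_\mu f.$$
As $\nu\ge\mu/2$, these identities and (B.8) yield
$$J\ge c+\tfrac12\Delta+\tfrac12\omega(s_0)\{D(\mu_{s_0}\|\pi_{s_0})+D(\nu_{s_0}\|\pi_{s_0})\}.$$

Because $\mu_{s_0}\ne\nu_{s_0}$, Pinsker's inequality bounds the last term below by a constant $\eta>0$ that does not depend on $\pi$ or $N$. In Cases I and II, $\Delta\ge0$ because $R\subseteq B'$. In Case III, $\pi_R=P_O\to\omega$, so $\Delta\ge-o(1)$. For large $N$ this contradicts (B.7) with $\epsilon=\eta/2$. So no maximizer has $g=0$, and Lemma B.2 applies. □

**Proof of Theorem 4.2**

Assume (c) and (d). Divide $V$ into the classes connected by arrows with tail in $M$, and let $h$ be the first node of a class with more than one node. Then $h\in M$, and we claim that the class is $\{h\}\cup ch(h)$. By (c), every child of a node in $ch(h)\cap M$ is a child of $h$. By (d), every other parent in $M$ of a child of $h$ is adjacent to $h$, hence a child of $h$. This proves the claim, so the families within each class are nested.

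The positive products $q=\prod\theta_v$ over a class now form a convex set, as in games with perfect recall (Kuhn 1953). Indeed, if $w$ is the last node of the class, $q=r\theta_w$ and $q'=r'\theta'_w$, then
$$\frac{q+q'}2=\frac{r+r'}2\cdot\frac{r\theta_w+r'\theta'_w}{r+r'}.$$
The second factor depends only on $x_{fa(w)}$, and induction applies to the first.

Define $P''$ by averaging in each class. A variable in $M$ occurs in the factors of only one class, so each $P_A$ is a product over the classes of partial sums of $q$. The arithmetic–geometric mean inequality gives (ii) for positive $P$ and $P'$, and compactness gives it in general. Lemma B.1 gives the other statements.

Conversely, (c) at $h$ is equivalent to u-collapsibility onto $V\setminus\{h\}$, which was shown above to be necessary. Suppose that (d) fails at $a\to w\leftarrow b$. Take $U=\{a,b,w\}$ with binary variables. In each of the tables on $\{a,w\}$ and $\{b,w\}$, give the cells $(0,0)$ and $(1,1)$ the count one, and let all other counts be zero. The four cell probabilities sum to at most $1+P(X_a=X_b)$.

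Let $\sigma$ reverse all three variables, and put $g=P(X_a=1)+P(X_b=1)-1$. If $g=0$, then $P(X_a=X_b)\le1/2$, so the likelihood is at most $(3/8)^4$. Now let $P(X_a=1)=P(X_b=1)=3/5$. Let $X_w=X_a$ when $X_a=X_b$, and otherwise let $X_w=1$ with probability $1/12$. All four cell probabilities equal $19/50>3/8$. So Lemma B.2 applies, and by Lemma B.1 all of (ii)–(v) fail. □
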